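# Validation Robust Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Van Parys protect Nadaraya–Watson and nearest neighbors prescriptions with a relative entropy ambiguity set. They prove that the resulting budget is rarely exceeded on bootstrap data, which stands in for independent validation data. We ask which budget is rarely exceeded on the validation data itself. The relative entropy budget has no such guarantee at any radius. The answer is a Jensen–Shannon ball that can move mass to one unseen worst-case point. With $n$ samples and radius $\rho/n$, its budget for a given decision is exceeded with probability at most $e(1+\rho)^4e^{-\rho}$, whatever the distribution, sample size, kernel and number of neighbors. We also prove a finite-sample converse: on no distribution can a valid budget improve on this one by more than a lower-order change of radius, except with small probability. The budget is convex in the decision, and the guarantee extends to optimized decisions for all bounded convex losses.

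## 1 Introduction

A decision maker who has observed a context $x_0$ would like to solve
$$\min_{z\in Z}\ \mathbb E_{D^\star}[L(z,y)\mid x=x_0].$$
The distribution $D^\star$ of $(x,y)$ is known only through a training set of $n$ independent samples. A data-driven formulation returns a decision together with a budget for its cost. To audit the budget, one collects a validation set of $n$ fresh samples and estimates the cost of the decision again with a local learning method. The budget *disappoints* if this estimate exceeds it.

Bertsimas and Van Parys (2017) introduce this validation disappointment as their practical measure of performance. They then replace the validation set by a bootstrap resample, and show that a relative entropy ball is the right ambiguity set for the resampled problem. The ambiguity set belonging to the original measure does not seem to have been sought. We determine it here.

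### 1.1 Data-Driven Guarantees

Three kinds of earlier guarantees are relevant.

*Guarantees on the actual cost:* Without covariates, Van Parys, Mohajerin Esfahani and Kuhn (2021) show that a reverse relative entropy ball is asymptotically least conservative. Ming et al. (2026) prove a finite-sample bound for the corresponding statistic with no prefactor. With covariates, guarantees such as that of Nguyen et al. (2020) need regularity of $D^\star$. Some assumption is unavoidable, since distribution-free confidence intervals for a conditional mean do not in general shrink (Barber, 2020). Validation disappointment escapes this obstacle because the two estimates share their bias.

*Guarantees on bootstrap data:* At radius $\rho/n$, Bertsimas and Van Parys (2017) bound the bootstrap disappointment by $e^{-\rho}$ for Nadaraya–Watson learning, and by at most $ne^{-\rho}$ in general. Their evidence about validation data is empirical.

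*Guarantees on a second sample:* On a finite alphabet, the Jensen–Shannon divergence is the classical exponent for comparing two samples (Gutman, 1989). Predicting the plain average of a second sample is a problem of sampling without replacement. Valid intervals for it are given by Waudby-Smith and Ramdas (2024) and Rodríguez (2026), among others. Lee, Tchetgen Tchetgen and Dobriban (2024) predict monotone functions of scalar scores, a class that does not in general contain local estimators.

The closest work is that of Shekhar and Ramdas (2026) on plain averages. At sampling fraction one half their rate function is our distance, and their dual has the form of Lemma 1 below. Their guarantee for this rate function needs a finite alphabet $\Sigma$ and adds $2(|\Sigma|+1)\log(2n+1)$ to $\rho$. Their lower bound matches up to constant factors when $\rho$ dominates that term. They allow an arbitrary fixed population, whereas we use independent sampling.

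### 1.2 Motivating Example

A newsvendor orders $z\in[0,1]$, faces a demand $y\in\{0,1\}$ and pays $\frac13(y-z)^++(z-y)^+$. Let the estimator be the sample average, and let $\hat p$ be the frequency of demand in the training set. Write $\mathrm{kl}$ for the binary relative entropy, and let $\bar p$ be the largest $p$ with $n\,\mathrm{kl}(p,\hat p)\le\rho$. Whenever $\bar p<3/4$, the bootstrap robust formulation orders nothing and budgets $\bar p/3$. It disappoints if the validation frequency exceeds $\bar p$. This happens too often, for two separate reasons.

First, a resample cannot contain a new point. Let demand have probability $1-2^{-1/n}$. With probability $1/4$, demand occurs in the validation set but not in the training set, and then $\bar p=0$. The validation disappointment is therefore at least $1/4$ for every $n$ and $\rho$.

Second, resampling ignores the noise in the training set. Let demand have probability $1/2$, fix $\rho$, and let $n\to\infty$. Then $\bar p=\hat p+\sqrt{\rho/(2n)}+o_P(n^{-1/2})$, while the difference of the two frequencies has variance $1/(2n)$. By the central limit theorem the validation disappointment tends to $1-\Phi(\sqrt\rho)$, whose exponent is only $\rho/2$. A bootstrap guarantee of $10^{-6}$ becomes an actual disappointment of about $10^{-4}$.

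### 1.3 Validation Robustness

Write $\hat c_{\rm vd}(z)$ for the cost of $z$ as estimated on the validation set.

**Definition 1 (Validation Robustness).** A decision $z_{\rm tr}$ and a budget $c_{\rm tr}$, both computed from the training set, are *validation robust with disappointment $b$* if
$$\mathbb P\big[\hat c_{\rm vd}(z_{\rm tr})>c_{\rm tr}\big]\le b\qquad\text{for every }D^\star.$$
The probability is taken over both data sets.

### 1.4 Main Contributions

1. We construct a convex Jensen–Shannon budget for the estimators of Bertsimas and Van Parys. For a fixed decision it is validation robust at $\rho=\ell+O(\log\ell)$, where $\ell=\log(1/b)$ (Theorem 2). The bound involves no sample size, alphabet size or smoothness.

2. We show that it is essentially the smallest valid budget on every distribution (Theorem 4). For Nadaraya–Watson learning, any valid budget is with high probability at least as large as ours at $\rho=\ell-O(\sqrt\ell)$. For the general estimator this holds at $\rho=\ell-O(\sqrt{\ell\log n})$.

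3. For optimized decisions in $\mathbb R^d$, it suffices to move the minimizer a fraction $\varepsilon$ toward the centroid of $Z$ and to add about $d\log(1/\varepsilon)$ to $\rho$ (Theorem 3). For this construction a term of that order is necessary (Proposition 2).

## 2 Local Cost Estimates

Data points $\xi=(x,y)$ lie in a Borel subset $\Omega$ of a Euclidean space, and we write $L(z,\xi)$ for $L(z,y)$. We order $\Omega$ by distance to $x_0$ and break ties lexicographically.

**Definition 2 (Local Estimator).** Let $1\le k\le n$, and let $w:\Omega\to(0,1]$ be a measurable weight function. On a data set sorted as $\xi_1,\dots,\xi_n$, the estimated cost of $z$ is
$$\hat c(z)=\frac{\sum_{i=1}^k w(\xi_i)L(z,\xi_i)}{\sum_{i=1}^k w(\xi_i)}.$$
We write $\hat c_{\rm tr}$ and $\hat c_{\rm vd}$ for its values on the training and validation sets.

On data without repeated points this is the estimator of Bertsimas and Van Parys (2017). The case $k=n$ is Nadaraya–Watson learning, and the case $w\equiv1$ is nearest neighbors learning. The distance, $k$ and $w$ may depend on $n$ but not on the data.

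**Assumption 1 (Loss Function).** The set $Z\subset\mathbb R^d$ is compact and convex with nonempty interior. The loss is jointly measurable, convex in $z$, and takes values in $[0,1]$.

In proofs we separate identical points by attaching independent uniform marks, and we write $\prec$ for the resulting strict order. The marks affect no estimate or budget. The rank $F(\xi)=D^\star\{\xi':\xi'\prec\xi\}$ of a random marked point is uniform on $[0,1]$, because its $m$th moment is $1/(m+1)$ by symmetry.

## 3 Distributionally Robust Budgets with Unseen Data

**Definition 3 (Validation Distance).** For distributions $D,D'$ with midpoint $\bar D=(D+D')/2$, let
$$\Delta(D,D')=\mathrm{KL}(D\,\|\,\bar D)+\mathrm{KL}(D'\,\|\,\bar D).$$

This is twice the Jensen–Shannon divergence. A point with masses $u$ and $v$ under the two distributions contributes
$$\psi(u,v)=u\log\frac{2u}{u+v}+v\log\frac{2v}{u+v}=\sup_{\eta<\log2}\ \{v\eta+u\log(2-e^\eta)\}.\tag{1}$$
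In particular $\psi$ is convex, positively homogeneous and subadditive, and $\psi(0,v)=v\log 2$.

Put $\phi(q)=\psi(1,q)$. Its convex conjugate is $-\log(2-e^t)$ for $t<\log2$, with maximizer $q=e^t/(2-e^t)$. We will use the elementary inequalities
$$v\log^2v\le(v-1)^2\quad(v\ge0),\qquad (v-1)^2\le v\log v+(2-v)\log(2-v)\quad(0\le v\le2).\tag{2}$$
They imply
$$\log^2\frac{1+q}2\le\frac{(q-1)^2}{2(1+q)}\le\phi(q).\tag{3}$$

Sort the training set as $\xi_1,\dots,\xi_n$, and put $w_i=w(\xi_i)$ and $L_i(z)=L(z,\xi_i)$. We add two fictitious points. Point $0$ is nearest to the context and has $w_0=L_0(z)=1$. Point $n+1$ is farthest and only absorbs mass outside the neighborhood. Below, $q_i$ is the multiplicity of point $i$ in a hypothetical validation set.

**Definition 4 (Jensen–Shannon Budget).** For $\rho\ge0$ and $j=0,\dots,n$, let
$$\begin{aligned}c^j_\rho(z)=\max_{q\ge0}\quad&\frac{\sum_{i=0}^jq_iw_iL_i(z)}{\sum_{i=0}^jq_iw_i}\\ \text{s.t.}\quad&\sum_{i=0}^jq_i=k,\qquad\sum_{i=j+1}^{n+1}q_i=n-k,\\&\sum_{i=1}^n\phi(q_i)+(q_0+q_{n+1})\log2\le\rho,\end{aligned}\tag{4}$$
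with value $-\infty$ if the program is infeasible. The budget is $c_\rho(z)=\max_jc^j_\rho(z)$.

The last constraint places $q/n$ within distance $\rho/n$ of the empirical training distribution. It addresses both defects in Section 1.2. Unseen points have a finite price. Moreover $\phi''(1)=1/2$, so that near its center the ball agrees with a relative entropy ball of twice the radius.

The budget is a maximum of convex functions of $z$, and $\hat c_{\rm tr}\le c_\rho\le1$. By subadditivity, program (4) is feasible exactly when
$$\rho\ge\rho_j:=\psi(j,k)+\psi(n-j,n-k).$$
If $k=n$, every program is a restriction of the last one, so $c_\rho=c^n_\rho$.

Fix a decision $z$. For $c\in[0,1]$ let $a_c(\xi)=w(\xi)(L(z,\xi)-c)$, and note that $a_c\le1-c$. For a finite measure $\mu$ define
$$\Lambda(\mu,c)=\sup\Big\{k\eta+\int\log\big(2-e^{\theta a_c+\eta}\big)\,d\mu\ :\ \theta\ge0,\ \ \theta(1-c)+\eta\le\log2\Big\}.\tag{5}$$
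This quantity is nondecreasing in $c$. Let $\mu_j=\sum_{i=1}^j\delta_{\xi_i}$. The next lemma is proved in Appendix A.1.

**Lemma 1 (Dual Characterization).** For $c\in[0,1)$,
$$\Lambda(\mu,c)=\inf\Big\{\int\phi(q)\,d\mu+q_0\log2\ :\ \int q\,d\mu+q_0=k,\ \ \int qa_c\,d\mu+q_0(1-c)\ge0\Big\},\tag{6}$$
where $q\ge0$ is bounded and measurable and $q_0\ge0$. Consequently
$$c^j_\rho(z)<c\iff\Lambda(\mu_j,c)+\psi(n-j,n-k)>\rho.\tag{7}$$

## 4 Validation Robust Prescriptions

### 4.1 Statistical Consistency

We first check that the budget is informative. Let $W=\sum_{i=1}^kw_i$ be the effective local sample size. The proof of the following bound is in Appendix A.2.

**Proposition 1 (Price of Robustness).** If $k=n$ or $w\equiv1$, then for all $z$,
$$0\le c_\rho(z)-\hat c_{\rm tr}(z)\le4\sqrt{\rho/W}.$$

The budget therefore inherits uniform consistency from the nominal estimator whenever $\rho=o(W)$. For nearest neighbors this condition reads $\rho=o(k)$.

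### 4.2 Validation Performance

The bootstrap analysis rests on a large deviation inequality for a fixed convex set. Here both samples are random, and we use the following inequality instead. Its proof is in Appendix A.3.

**Theorem 1 (The Validation Inequality).** Draw $j+k$ independent points from any distribution. Let $\mu$ be the counting measure of the first $j$, and let $\hat c$ be the $w$-weighted average loss of the other $k$. For all $s\ge0$,
$$\mathbb P\big[\Lambda(\mu,\hat c)>\psi(j,k)+s\big]\le e(1+s)^2e^{-s}.$$

**Theorem 2 (Validation Performance of the Budget).** For every $D^\star$, every fixed $z$ and every $\rho\ge0$,
$$\mathbb P\big[\hat c_{\rm vd}(z)>c_\rho(z)\big]\le\begin{cases}e(1+\rho)^2e^{-\rho}&\text{if }k=n,\\ e(1+\rho)^4e^{-\rho}&\text{if }k<n.\end{cases}$$

*Proof.* Suppose $\hat c_{\rm vd}>c_\rho$. Apply (7) at a level strictly between the two, and use monotonicity of $\Lambda$. This gives
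$$\Lambda(\mu_j,\hat c_{\rm vd})>\psi(j,k)+\rho-\rho_j\qquad\text{for all }j.\tag{8}$$
If $k=n$, take $j=n$, for which $\rho_j=0$, and apply Theorem 1.

Now let $k<n$. Let $\zeta$ be the $(k+1)$st validation point in the order $\prec$, and let $J$ be the number of training points before it. Condition on $\zeta$ and on which points precede it. Those $J+k$ points are then independent draws from $D^\star(\,\cdot\mid\xi\prec\zeta)$. Theorem 1 and (8) at $j=J$ bound the disappointment by
$$e(1+\rho)^2e^{-\rho}\ \mathbb E\big[e^{\min(\rho_J,\rho)}\big].\tag{9}$$
When $\rho_J>\rho$ we have simply bounded the conditional probability by one.

It remains to control $\rho_J$. The rank $U=F(\zeta)$ is the $(k+1)$st of $n$ uniform order statistics. Given $U$, the count $J$ is $\mathrm{Bin}(n,U)$. Also
$$\rho_J=\min_u\ \{n\,\mathrm{kl}(J/n,u)+n\,\mathrm{kl}(k/n,u)\}.$$
On the event $J\ge k$, choose for $u$ the projection of $U$ onto $[k/n,J/n]$. This yields
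$$\rho_J\le n\,\mathrm{kl}(J/n,U)\,\mathbf 1\{J/n>U\}+n\,\mathrm{kl}(k/n,U)\,\mathbf 1\{U>k/n\}.$$
By Chernoff's bound, the first term is, given $U$, stochastically dominated by a standard exponential variable. The second term is dominated in the same way, because $\mathbb P[U>u]=\mathbb P[\mathrm{Bin}(n,u)\le k]$. Their sum therefore exceeds $s$ with probability at most $(1+s)e^{-s}$.

The event $J<k$ is symmetric, using $\mathbb P[U\le u]\le\mathbb P[\mathrm{Bin}(n,u)\ge k]$. Hence $\mathbb P[\rho_J>s]\le2(1+s)e^{-s}$, and the expectation in (9) is at most $1+\int_0^\rho2(1+s)\,ds=(1+\rho)^2$. ∎

**Remark 1.** A growing prefactor is unavoidable. Take $k=n$, $w\equiv1$ and $\rho<2n\log2$. Every feasible $q$ then leaves mass at least some $\delta>0$ on the training points. Let $1-L$ be uniform on $\{K^{-1},\dots,K^{-K}\}$ with $K>n/\delta$. The budget disappoints whenever all validation losses exceed all training losses. As $K\to\infty$, the probability of this event tends to $\binom{2n}n^{-1}\ge\sqrt{\pi n}\,4^{-n}$. Letting $\rho\uparrow2n\log2$ shows that a prefactor of order $\sqrt\rho$ can be needed. We do not determine the best power.

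We turn to decisions that depend on the training set. Let $z_\circ$ be the centroid of $Z$. The next proof combines the shrinking argument of Blum and Kalai (1999) with the inequality of Grünbaum (1960): a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

**Theorem 3 (Validation Performance of Prescriptions).** Let $c:Z\to[0,1]$ be a convex budget function computed from the training set. Suppose that $\mathbb P[\hat c_{\rm vd}(z)>c(z)]\le b_0$ for each fixed $z$. For $\varepsilon\in(0,1]$, with probability at least $1-e\,\varepsilon^{-d}b_0$,
$$\hat c_{\rm vd}\big((1-\varepsilon)z+\varepsilon z_\circ\big)\le(1-\varepsilon)c(z)+\varepsilon\qquad\text{for all }z\in Z.\tag{10}$$

*Proof.* Let $B=\{z'\in Z:\hat c_{\rm vd}(z')>c(z')\}$. By Fubini's theorem, $\mathbb E\operatorname{vol}B\le b_0\operatorname{vol}Z$.

Suppose (10) fails at $z$, and put $C=(1-\varepsilon)z+\varepsilon Z$. By convexity, $c\le(1-\varepsilon)c(z)+\varepsilon$ on $C$. The function $\hat c_{\rm vd}$ exceeds this level at the centroid of $C$, which is interior to $Z$. Taking a subgradient there shows that it exceeds the level on the intersection of $C$ with a half-space through the centroid. Thus $\operatorname{vol}B\ge e^{-1}\varepsilon^d\operatorname{vol}Z$, and Markov's inequality applies. ∎

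Let $z^\rho$ be any exact or approximate minimizer of $c_\rho$. By Theorems 2 and 3, the decision $(1-\varepsilon)z^\rho+\varepsilon z_\circ$ with budget $(1-\varepsilon)c_\rho(z^\rho)+\varepsilon$ is validation robust with disappointment
$$b=e^2\,\varepsilon^{-d}(1+\rho)^4e^{-\rho}.$$
No Lipschitz constant enters, and by convexity the shrinking raises the actual cost by at most $\varepsilon$. With $\varepsilon=1/n$, Proposition 1 allows consistency and vanishing disappointment together once $W$ outgrows $d\log n$.

The shrinking cannot be omitted, even in the plane. The proof in Appendix A.4 adapts a construction of Feldman (2016).

**Proposition 2 (Necessity of Shrinking).** Let $d\ge2$, $k=n$, $w\equiv1$, $1\le\rho\le n/24$ and $0\le\varepsilon\le\rho/n$. Suppose that $48\rho\le(d-1)\log\frac1{16\varepsilon}$, which always holds for $\varepsilon=0$. Then there is a problem satisfying Assumption 1 in which, with probability at least $0.49$, inequality (10) for $c=c_\rho$ fails at a minimizer of $c_\rho$ selected from the training data.

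### 4.3 Optimality

Fix a decision $z$, and suppose that the worst case can occur. By this we mean that $\Omega$ contains a point $\top$ that comes first in the order and has $w(\top)=L(z,\top)=1$. The competitor in the next theorem need not be convex or symmetric, nor come from an ambiguity set. It may even be tailored to the distribution on which it is compared.

**Theorem 4 (Optimality on Every Distribution).** Let $c'\in[0,1]$ be any measurable function of the training set such that $(z,c')$ is validation robust with disappointment $b=e^{-\ell}$. Put $\kappa=1$ if $k=n$ and $\kappa=n+1$ otherwise. Then for every $D^\star$ and every $0\le\rho<\ell$,
$$\mathbb P\big[c'<c_\rho(z)\big]\le86\,\kappa\,\exp\Big(-\frac{(\ell-\rho)^2}{128\,\ell}\Big).$$

The proof is in Appendix A.5.

To compare this with Theorem 2, fix $\delta\in(0,1)$ and let $b\to0$. The budget $c_{(1+\delta)\ell}$ is eventually valid, and every valid budget is at least $c_{(1-\delta)\ell}$ with probability tending to one. For Nadaraya–Watson learning both statements are uniform in $n$, the kernel and $D^\star$. For $k<n$, our proof of the second statement needs $\ell/\log n\to\infty$.

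### 4.4 Dual Formulations

If $\rho_j\le\rho$, the right side of (7) can only be certified with $\theta>0$, since $\theta=0$ gives at most $\psi(j,k)$ in (5). Substituting $\nu_j=1/\theta$ and $\beta_j=\eta/\theta$ shows that every $\alpha\in(c_\rho(z),1)$ is feasible in the program below. Conversely, inequality (11) in Appendix A.1 shows that every feasible $\alpha$ is at least $c_\rho(z)$. The program therefore computes $\inf_zc_\rho(z)$ whenever this value is below one.

> **Validation Robust Formulation.** Minimize $\alpha$ over $z\in Z$, $\alpha\in[0,1]$, $\nu_j>0$ and $\beta_j\in\mathbb R$, subject to the following constraints for every $j$ with $\rho_j\le\rho$:
> $$1-\alpha+\beta_j\le\nu_j\log2,$$
> $$k\beta_j+\nu_j\sum_{i=1}^j\log\Big(2-\exp\frac{w_i(L_i(z)-\alpha)+\beta_j}{\nu_j}\Big)\ge\nu_j\big(\rho-\psi(n-j,n-k)\big).$$

The program is convex, because $\log(2-e^t)$ is concave and decreasing. It has $O(n^2)$ terms, as does the bootstrap robust program.

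For $k=n$ only $j=n$ is needed. Setting $\beta_n=0$ then gives a budget that is at least as large, with a simpler guarantee.

**Corollary 1 (Nadaraya–Watson Formulation).** Let $k=n$ and $0\le\rho<n\log2$. Define $\tilde c_\rho(z)$ as the infimum of all $\alpha\in\mathbb R$ for which some $\nu>0$ satisfies
$$1-\alpha\le\nu\log2,\qquad\sum_{i=1}^n\log\big(2-e^{w_i(L_i(z)-\alpha)/\nu}\big)\ge\rho.$$
Then $\tilde c_\rho$ is convex with values in $[0,1]$, and for every $D^\star$ and every fixed $z$,
$$\mathbb P[\hat c_{\rm vd}(z)>\tilde c_\rho(z)]\le(1+\rho)e^{-\rho}.$$

The proof is in Appendix A.6. Theorem 3 applies to this budget as well.

## 5 Numerical Example

The table lists values of $\rho$ that suffice for a fixed decision. They hold for all sample sizes and distributions.

| $b$ | $\log(1/b)$ | Corollary 1 | Theorem 2, $k=n$ | Theorem 2, $k<n$ |
|---|---|---|---|---|
| $10^{-1}$ | 2.3 | 3.9 | 7.7 | 14.2 |
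| $10^{-2}$ | 4.6 | 6.7 | 10.5 | 17.3 |
| $10^{-6}$ | 13.8 | 16.7 | 21.0 | 28.4 |

The prefactors are appreciable at moderate $b$, and the constants in Theorem 4 make it informative only for very small $b$.

Consider again the newsvendor whose training set shows no demand. Ordering nothing still minimizes the budget. For large $n$ the budget is now $q_0/n$, where $\psi(n,n-q_0)+q_0\log2=\rho$. Hence $q_0\to\rho/\log2$ as $n\to\infty$, and the newsvendor holds a reserve for that many unseen worst-case days. This has a direct explanation. If $s$ rare days occur among the $2n$ observations, all of them land in the validation set with probability about $2^{-s}$. That probability equals $e^{-\rho}$ at $s=\rho/\log2$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $(\theta,\eta)$ be admissible in (5), and let $\int q\,d\mu+q_0=k$. Fenchel's inequality gives
$$\theta\Big(\int qa_c\,d\mu+q_0(1-c)\Big)+k\eta+\int\log(2-e^{\theta a_c+\eta})\,d\mu\le\int\phi(q)\,d\mu+q_0\log2.\tag{11}$$
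This proves that $\Lambda(\mu,c)$ is at most the infimum in (6).

For the reverse inequality, perturb the right-hand sides of the two constraints in (6). The optimal value is a nonnegative convex function of the perturbation in $\mathbb R^2$. It is finite near the origin, because $q=0$ remains feasible when $c<1$. It therefore has a subgradient at the origin, which supplies Lagrange multipliers $\eta\in\mathbb R$ and $\theta\ge0$ with no duality gap.

Minimizing the Lagrangian over $q_0$ forces $\theta(1-c)+\eta\le\log2$. Minimizing pointwise over $0\le q\le K$ and letting $K\to\infty$ gives the objective in (5), by monotone convergence. This proves (6).

In (4), the coordinates $i>j$ use up at least $\psi(n-j,n-k)$ of the radius, and this amount is attained. Further, $c^j_\rho\ge c$ holds exactly when some feasible $q$ has $\sum_{i=0}^jq_iw_i(L_i-c)\ge0$. Identical training points may be given equal $q_i$ by convexity, and for $\mu_j$ the infimum in (6) is attained by compactness. This proves (7). ∎

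### A.2 Proof of Proposition 1

Let $q$ be feasible in (4), with $j=n$ if $k=n$. Put $\delta=q_0+\sum_{i=1}^jw_i|q_i-1|$. If $w\equiv1$, the first constraint gives $|j-k|\le\delta$. In both cases, (3) and the Cauchy–Schwarz inequality give
$$\delta^2\le2\rho\Big(q_0+\sum_{i=1}^jw_i(1+q_i)\Big)\le2\rho(2W+\delta).$$
Hence $\delta\le2\sqrt{\rho W}+2\rho$.

The normalized weights in (4) and those of $\hat c_{\rm tr}$ differ by at most $2\delta/W$ in $\ell_1$ norm. For $k=n$ the factor two accounts for normalization. For $w\equiv1$ it accounts for the $|j-k|$ points entering or leaving the neighborhood. Since losses lie in $[0,1]$, the two averages differ by at most $\min(1,\delta/W)\le4\sqrt{\rho/W}$. ∎

### A.3 Proof of Theorem 1

For $j=0$ we have $\Lambda=\psi(0,k)$, and for $s\le1$ the claimed bound is at least one. So let $j\ge1$ and $s\ge1$.

In the first two steps $c\in[0,1]$ is fixed. Let $a_1,\dots,a_j$ be the values of $a_c$ at the first $j$ points. Put
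$$A(\theta)=\mathbb Ee^{\theta a_1},\qquad A_c=\inf_{\theta\ge0}A(\theta)\le1,$$
and assume $A_c>0$.

**Step 1: the supremum over $\theta$.** Fix $\eta\le\log2$, and let $M(\theta)=\prod_{i=1}^j(2-e^{\theta a_i+\eta})$ for $\theta$ admissible in (5). We claim that for $t>0$,
$$\mathbb P\big[\sup\nolimits_\theta M(\theta)>t\big]\le(2-e^\eta A_c)^j/t.\tag{12}$$
We stop the path of $M$ and use monotonicity in place of a martingale property. This idea comes from the demi-supermartingale argument of Ming et al. (2026), who apply it to elementary symmetric polynomials.

It suffices to treat a compact interval $[0,\bar\theta]$ and $t>M(0)$. Let $I(\theta)=\mathbf 1\{\max_{[0,\theta]}M\le t\}$. The stopped value
$$M_*=M(0)+\int_0^{\bar\theta}I(\theta)M'(\theta)\,d\theta$$
is nonnegative, and it equals $t$ whenever $\max M>t$.

Every factor of $M$ is nonnegative and nonincreasing in its $a_i$. Hence $I(\theta)$ is nondecreasing in each $a_i$. Let $I_i$ be $I$ with $a_i$ replaced by $0$, so that $a_iI\ge a_iI_i$. Let $M_{-i}$ be $M$ without its $i$th factor. Both $I_i$ and $M_{-i}$ are independent of $a_i$. Therefore
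$$\mathbb E[IM']=-e^\eta\sum_i\mathbb E\big[a_ie^{\theta a_i}IM_{-i}\big]\le-e^\eta A'(\theta)\sum_i\mathbb E[I_iM_{-i}]\le\Big(\frac{d}{d\theta}\big(2-e^\eta A(\theta)\big)^j\Big)^+.$$
The last step uses $0\le\mathbb E[I_iM_{-i}]\le(2-e^\eta A(\theta))^{j-1}$.

Because $A$ is convex, the function $(2-e^\eta A)^j$ is unimodal, and it starts at $M(0)$. Integration gives $\mathbb EM_*\le(2-e^\eta A_c)^j$, which proves (12).

**Step 2: the supremum over $\eta$.** For $\eta\le\log2$ put
$$N(\eta)=e^{k\eta-\psi(j,k)}\sup_\theta M(\theta),\qquad g(\eta)=e^{k\eta-\psi(j,k)}(2-e^\eta)^j.$$
Then $\log\sup N=\Lambda(\mu,c)-\psi(j,k)$. The objective in (5) is jointly concave, so $N$ is log-concave. Taking $\theta=0$ gives $N\ge g$. Moreover $\max g=1$ by (1), and $0<\int g<\infty$.

Inequality (12) reads $\mathbb P[N(\eta)>t]\le A_c^{-k}g(\eta+\log A_c)/t$. The length $Y$ of the set $\{N>e^{s-1}\}$ therefore satisfies
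$$\mathbb EY\le e^{1-s}A_c^{-k}\int g.$$

Suppose that $N(\hat\eta)>e^s$ for some $\hat\eta$. For $u>0$ let $S_u=\{g\ge e^{-u}\}$ and $\tau=1/(s+u)<1$. On the set $(1-\tau)\hat\eta+\tau S_u$, log-concavity gives $\log N>(1-\tau)s-\tau u=s-1$. Hence $|S_u|\le(s+u)Y$ for every $u>0$, and
$$\int g=\int_0^\infty e^{-u}|S_u|\,du\le(1+s)Y.$$
Markov's inequality for $Y$ now gives
$$\mathbb P[\Lambda(\mu,c)>\psi(j,k)+s]\le\beta A_c^{-k},\qquad\beta:=e(1+s)e^{-s}.\tag{13}$$

**Step 3: the random level.** Let $p(c)=\mathbb P[\hat c\ge c]$. The event $\hat c\ge c$ says that $a_c$ has a nonnegative sum over the last $k$ points. Chernoff's bound thus gives $p(c)\le A_c^k$. Also $\mathbb P[p(\hat c)\le u]\le u$ for all $u\ge0$, so $A_{\hat c}>0$ almost surely.

We may assume $\beta<1$. Since $\hat c$ is independent of $\mu$, inequality (13) bounds the probability in the theorem by
$$\mathbb E\min\{1,\beta/p(\hat c)\}\le\int_0^1\min\{1,\beta/u\}\,du=\beta\big(1+\log(1/\beta)\big).\tag{14}$$
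This is the calculation behind Fisher's combination of two $p$-values. As $\log(1/\beta)\le s$, the theorem follows. ∎

### A.4 Proof of Proposition 2

Let $Z$ be the unit ball, and put $\delta=\frac18e^{-48\rho/(d-1)}$, so that $\delta\ge2\varepsilon$. Let $\cos\alpha=1-\delta$. Take a maximal family of unit vectors $z_1,\dots,z_K$ at pairwise angles at least $2\alpha$. The spherical caps of angle $2\alpha$ around them cover the sphere. Each has normalized measure at most $\sin^{d-1}(2\alpha)\le(8\delta)^{(d-1)/2}$. Hence $K\ge e^{24\rho}$.

Let $y$ have $K$ independent Bernoulli coordinates with mean $p=12\rho/n\le1/2$, and set
$$L(z,y)=\sum_{l=1}^Ky_l\,\frac{(\langle z,z_l\rangle-1+\delta)^+}{\delta}.$$
At most one term is nonzero at any $z\in Z$, so Assumption 1 holds.

A given coordinate vanishes throughout the training set with probability $(1-p)^n\ge e^{-24\rho}$. Some coordinate therefore does so with probability at least $1-1/e$. Let $l$ be the first one. All training losses vanish at $z_l$, so $z_l$ minimizes $c_\rho$ and $c_\rho(z_l)\le\rho/(n\log2)$. The right side of (10) is then below $2.45\rho/n$.

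Independently, with probability at least $1-e^{-np/8}\ge1-e^{-3/2}$, at least $6\rho$ validation points have $y_l=1$. Each of them has loss at least $1/2$ at $(1-\varepsilon)z_l$. The left side of (10) is then at least $3\rho/n$. Finally, $(1-e^{-1})(1-e^{-3/2})>0.49$. ∎

### A.5 Proof of Theorem 4

We construct a deterministic level $c_0$ such that $c_\rho$ is rarely above it and $c'$ is rarely below it.

Let $P$ be the law of a marked point drawn from $D^\star$. Put
$$t=\frac{\ell-\rho}4,\qquad\omega=\frac{t^2}{8\ell}=\frac{(\ell-\rho)^2}{128\ell}\le t.$$
If $k=n$, let $G=\{1\}$. Otherwise let $G=\{i/K:0<i<K\}$ with $K=\lceil(n+1)e^\omega\rceil$. For $u\in G$ let $\Omega_u=\{F\le u\}$, and define
$$R_u(c)=\Lambda(nP|_{\Omega_u},c)+\psi(n-nu,n-k).$$
Let $c_0$ be the supremum of all $c\in[0,1)$ such that $R_u(c)\le\rho+t$ for some $u\in G$. If there is no such $c$, let $c_0=0$.

**Step 1: $\mathbb P[c_\rho>c_0]\le2\kappa e^{-\omega}$.** We may assume $c_0<1$. Fix $c\in(c_0,1)$ and $u\in G$, so that $R_u(c)>\rho+t$.

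For an admissible pair $(\theta,\eta)$ and a number $\eta'<\log2$, let $f=\theta a_c+\eta$ on $\Omega_u$ and $f=\eta'$ elsewhere. Summing over the training set, put
$$H(s)=s\big(k\eta+(n-k)\eta'\big)+\sum_{i=1}^n\log\big(2-e^{sf(\xi_i)}\big),\qquad h(s)=\mathbb EH(s).$$
By (1) and (5), the parameters can be chosen so that $h(1)>\rho+t$.

The function $h$ is concave on $[0,1]$ and smooth on $[0,1)$, with $h(0)=0$. Let $s\in(0,1)$ be the first point at which $h(s)=\rho+t$. Then $h'(s)\ge0$. With $q=e^{sf}/(2-e^{sf})$, the conjugacy formula gives
$$n\,\mathbb E\phi(q)=h(s)-sh'(s)\le\ell.$$

Let $X=-\log(2-e^{sf})=\log v$, where $v=(1+q)/2$. For $\lambda\in[0,1]$ we have
$$e^{\lambda X}-1-\lambda X\le\lambda^2\phi(q).$$
For $X\le0$ this follows from (3), as the left side is at most $\lambda^2X^2/2$. For $X\ge0$ the power series bounds the left side by $\lambda^2(v-1-\log v)$, and
$$\phi(q)-(v-1-\log v)=q\log(q/v)-q+v\ge0.$$
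It follows that $\log\mathbb Ee^{\lambda(h(s)-H(s))}\le\lambda^2\ell$. Taking $\lambda=t/(2\ell)$ gives
$$\mathbb P[H(s)\le\rho]\le e^{-2\omega}.$$

Suppose $H(s)>\rho$ and exactly $j$ training points lie in $\Omega_u$. The pair $(s\theta,s\eta)$ is admissible, so (1), (5) and (7) give $c^j_\rho<c$. For $k=n$ this already shows $\mathbb P[c_\rho\ge c]\le e^{-2\omega}$.

For $k<n$, consider the $n+1$ spacings of the training ranks in $[0,1]$. Each has length at most $1/K$ with probability at most $n/K$. Except with probability $ne^{-\omega}$, every spacing contains a grid point, and then every $j\in\{0,\dots,n\}$ arises from some $u\in G$. A union bound gives
$$\mathbb P[c_\rho\ge c]\le ne^{-\omega}+|G|e^{-2\omega}\le2\kappa e^{-\omega}.$$
In both cases, let $c\downarrow c_0$.

**Step 2: $\mathbb P[c'<c_0]\le13(2e+1)\kappa e^{-\omega}$.** We may assume $c_0>0$. Take any $c\in[0,1)$ and $u\in G$ with $R_u(c)\le\rho+t$. It suffices to prove the bound for $\gamma=\mathbb P[c'\le c]$.

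Choose $(q,q_0)$ within $t$ of the infimum in (6) for $\mu=nP|_{\Omega_u}$. If $k<n$, extend $q$ by the constant $(n-k)/(n-nu)$ outside $\Omega_u$. Give $\top$ the mark $0$, so that $\top\in\Omega_u$. The distribution $Q=qP+(q_0/n)\delta_\top$ then satisfies
$$n\Delta(P,Q)\le\rho+2t,\qquad Q(\Omega_u)=k/n,\qquad\mathbb E_Q[a_c\mid\Omega_u]\ge0.$$

Consider a training set, $n-1$ further points, and the validation set formed by adding $\top$ to the latter. Let $\mathcal E$ be the event that $c'\le c<\hat c_{\rm vd}$. We bound its probability under $\Pi=P^n\otimes Q^{n-1}$ from both sides.

*Lower bound.* Exactly $k-1$ of the $n-1$ points lie in $\Omega_u$ with probability
$$\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\ge\frac1\kappa,$$
since $k$ is a mode of $\mathrm{Bin}(n,k/n)$. These points and $\top$ are then the $k$ nearest neighbors. Given which points they are, their values $V_i=1-a_c/(1-c)$ are independent and nonnegative, with means at most one.

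For such variables, Feige (2006) proves that $\mathbb P[\sum V_i<\mathbb E\sum V_i+1]\ge1/13$. On this event $\sum V_i<k$. Hence the sum of $a_c$ over the $k$ neighbors, which equals $(1-c)(k-\sum V_i)$, is positive. This means $\hat c_{\rm vd}>c$, and so
$$\Pi(\mathcal E)\ge\frac\gamma{13\kappa}.\tag{15}$$

*Upper bound.* Let $\bar P=(P+Q)/2$. Apply the guarantee of $c'$ to the mixture $(1-\frac1{2n})\bar P+\frac1{2n}\delta_\top$, with marks discarded. The probability that exactly one validation point and no training point comes from the second component is $\frac12(1-\frac1{2n})^{2n-1}\ge\frac1{2e}$. Therefore
$$\bar P^{\,2n-1}(\mathcal E)\le2eb.$$

Let $S=\log(d\Pi/d\bar P^{\,2n-1})$ and $v=dP/d\bar P$. Under $\Pi$, the variable $S$ is a sum of independent terms of the form $\log v$ or $\log(2-v)$, each at most $\log2$. Its mean is at most $n\Delta(P,Q)\le\rho+2t$. By (2), the second moments of the terms sum to at most
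$$2n\,\mathbb E_{\bar P}(v-1)^2\le2n\Delta(P,Q)\le2\ell.$$
Since $e^r\le1+r+r^2$ for $r\le1$, we get $\log\mathbb E_\Pi e^{\lambda(S-\mathbb E_\Pi S)}\le2\lambda^2\ell$ for $\lambda\in[0,1]$. The choice $\lambda=t/(4\ell)$ gives $\Pi[S>\rho+3t]\le e^{-\omega}$. Thus
$$\Pi(\mathcal E)\le e^{\rho+3t}\cdot2eb+e^{-\omega}=2e\cdot e^{-t}+e^{-\omega}\le(2e+1)e^{-\omega}.$$
Together with (15), this proves Step 2.

Finally, $c'<c_\rho$ implies $c'<c_0$ or $c_\rho>c_0$. Since $2+13(2e+1)<86$, the theorem follows. ∎

### A.6 Proof of Corollary 1

After multiplication by $\nu$, the second constraint is jointly convex in $(z,\alpha,\nu)$, so $\tilde c_\rho$ is convex. No $\alpha<0$ is feasible. Every $\alpha>1$ is feasible for small $\nu$, because $\rho<n\log2$. Hence $0\le\tilde c_\rho\le1$.

Suppose $\hat c_{\rm vd}>\tilde c_\rho$. Then some $\alpha<\hat c_{\rm vd}$ is feasible. In the notation of Appendix A.3, with $j=k=n$, $\eta=0$ and $c=\hat c_{\rm vd}$, this gives $\sup_\theta M(\theta)>e^\rho$.

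For fixed $c$, inequality (12) bounds the probability of that event by
$$(2-A_c)^ne^{-\rho}\le A_c^{-n}e^{-\rho}\le e^{-\rho}/p(c).$$
Applying (14) with $\beta=e^{-\rho}$ completes the proof. ∎
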